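# A DIRECT PROOF OF FOUR SET-VALUED KY FAN MINIMAX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuwano, Tanaka and Yamada (2010) proved four Ky Fan minimax inequalities for cone-semicontinuous, cone-quasiconcave set-valued maps on a compact convex set. We prove all four by one short argument, which uses no scalarizing function and quotes only Brouwer's fixed point theorem. The argument also shows that their boundedness, properness, closedness and compactness assumptions on the values of the map can be omitted.

*Mathematics Subject Classification.* 49J53, 54C60, 90C29.

*Key words and phrases.* Ky Fan minimax inequality, set-valued map, set-relation, Brouwer's fixed point theorem.

## 1. Introduction

Ky Fan's minimax inequality [6] is a basic existence theorem of nonlinear analysis. It concerns a real function $f$ on $X\times X$, where $X$ is nonempty, compact and convex. If $f$ is lower semicontinuous in the first variable, quasi concave in the second and nonpositive on the diagonal, then $f(\bar x,\cdot)\le 0$ for some $\bar x\in X$. When $f$ is replaced by a set-valued map into a space ordered by a cone $C$, the inequality "$\le 0$" has four natural readings. Georgiev and Tanaka [7] treated these by scalarization, and Kuwano, Tanaka and Yamada [11, Theorems 4.3–4.6] obtained four theorems whose hypotheses closely follow Fan's. The same method was later applied to a related theorem of Ricceri [16].

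The proof in [11] composes the map with four scalarizing functions for sets. It must then know that the composite functions are finite, semicontinuous and quasi concave. After applying the scalar inequality, it must convert the numerical conclusion back into a statement about sets. These steps use Propositions 3.4–3.6, Theorems 3.8–3.11 and Lemma 4.2 of [11], some of which are quoted from other papers. They also require an extra assumption on the values of the map in each theorem.

There is another established approach to set-valued inequalities, through Fan's geometric lemma [5], Browder's fixed point form of it [3], and related intersection theorems. See Ansari, Oettli and Schläger [1], Kristály and Varga [8], László and Viorel [12] and, for abstract relations, Luc [14]. The present paper belongs to this line. In particular, the last paragraph of the proof of Theorem 4.2 is Browder's argument, with distance functions in place of a partition of unity, as in the usual derivation of the KKM lemma from Brouwer's theorem (cf. [4]). No novelty is claimed for that step.

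The simplification comes from one observation. In each of the four theorems, the conclusion fails at a pair of points exactly when the value of the map meets, or is contained in, an open set $V$ with $V+C\subset V$. For such a set, the definitions of cone-continuity and cone-concavity directly give the openness and convexity that Browder's argument needs. A single verification of a few lines therefore replaces the scalarization theory and serves all four theorems. Neither the scalar minimax inequality, nor the Fan–Browder theorem, nor any lemma of [11] is assumed.

Section 2 collects the definitions. Section 3 contains the verification just described. Section 4 proves one inequality and reads off the four theorems from it.

## 2. Mathematical preliminaries

In what follows, $X$ is a nonempty convex subset of a real topological vector space, and $Y$ is a real topological vector space of any dimension. No separation axiom is needed. The set $C\subset Y$ is a convex cone, so that $0\in C$, $C+C\subset C$ and $\lambda C\subset C$ for $\lambda\ge0$. Sums and scalar multiples of sets are taken elementwise.

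Two of the set-relations of Kuroiwa, Tanaka and Ha are used, with their customary numbers.

**Definition 2.1** ([9])**.** For nonempty $A,B\subset Y$,
$$A\le_C^{(3)}B \iff B\subset A+C,\qquad\qquad A\le_C^{(5)}B \iff A\subset B-C .$$

**Definition 2.2** ([10])**.** Let $j\in\{3,5\}$. A map $G:X\to 2^Y\setminus\{\emptyset\}$ is

1. *type $(j)$ properly quasi $C$-concave* if, whenever $z$ lies on the open segment between $x_1,x_2\in X$, at least one $i\in\{1,2\}$ satisfies $G(x_i)\le_C^{(j)}G(z)$;
2. *type $(j)$ naturally quasi $C$-concave* if, for all such $x_1,x_2,z$, some $\mu\in[0,1]$ satisfies $\mu G(x_1)+(1-\mu)G(x_2)\le_C^{(j)}G(z)$.

**Definition 2.3** ([13])**.** A map $G:X\to 2^Y\setminus\{\emptyset\}$ is

1. *$C$-upper continuous* if, whenever $V\subset Y$ is open and $G(x)\subset V$, we have $G(x')\subset V+C$ for all $x'$ in a neighborhood of $x$;
2. *$C$-lower continuous* if, whenever $V\subset Y$ is open and $G(x)\cap V\neq\emptyset$, we have $G(x')\cap(V+C)\ne\emptyset$ for all $x'$ in a neighborhood of $x$.

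## 3. A unified test for sets

For an open set $V\subset Y$, put
$$\mathcal P_3(V):=\{A\subset Y \mid A\subset V\},\qquad \mathcal P_5(V):=\{A\subset Y\mid A\cap V\ne\emptyset\}.$$
These are the families that generate the Vietoris topology (see [15]). Membership in them will play the role of the scalar inequality "$>0$".

**Proposition 3.1.** *Let $V\subset Y$ be open with $V+C\subset V$, let $j\in\{3,5\}$, and let $G:X\to2^Y\setminus\{\emptyset\}$. Put $P:=\{x\in X\mid G(x)\in\mathcal P_j(V)\}$.*

1. *If $G$ is $C$-upper continuous (for $j=3$) or $C$-lower continuous (for $j=5$), then $P$ is open in $X$.*
2. *If $G$ is type $(j)$ properly quasi $C$-concave, or if $V$ is convex and $G$ is type $(j)$ naturally quasi $C$-concave, then $P$ is convex.*

*Proof.* Since $V+C\subset V$, Definition 2.3 says that $P$ contains a neighborhood of each of its points. This is (1).

For (2), let $z$ lie on the open segment between $x_1,x_2\in P$. There is a set $A\in\mathcal P_j(V)$ with $A\le_C^{(j)}G(z)$. In the proper case it is $G(x_1)$ or $G(x_2)$. In the natural case it is $\mu G(x_1)+(1-\mu)G(x_2)$, which belongs to $\mathcal P_j(V)$ because $V$ is convex.

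If $j=3$, then $G(z)\subset A+C\subset V$. If $j=5$, take $a\in A\cap V$ and write $a=b-c$ with $b\in G(z)$ and $c\in C$. Then $b=a+c\in G(z)\cap V$. In both cases $z\in P$. $\square$

## 4. Set-valued Ky Fan minimax inequalities

The only result we use without proof is Brouwer's theorem.

**Theorem 4.1** ([2])**.** *Every continuous map of the simplex $\Delta:=\{t\in\mathbb R^n\mid t_i\ge0,\ \sum_i t_i=1\}$ into itself has a fixed point.*

**Theorem 4.2.** *Let $X$ be compact, let $V\subset Y$ be open with $V+C\subset V$, and let $j\in\{3,5\}$. Suppose that $F:X\times X\to2^Y\setminus\{\emptyset\}$ has the following properties:*

1. *every $F(\cdot,y)$ is $C$-upper continuous if $j=3$, and $C$-lower continuous if $j=5$;*
2. *every $F(x,\cdot)$ is type $(j)$ properly quasi $C$-concave, or else $V$ is convex and every $F(x,\cdot)$ is type $(j)$ naturally quasi $C$-concave;*
3. *$F(x,x)\notin\mathcal P_j(V)$ for every $x\in X$.*

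*Then some $\bar x\in X$ satisfies $F(\bar x,y)\notin\mathcal P_j(V)$ for every $y\in X$.*

*Proof.* Write $x\prec y$ when $F(x,y)\in\mathcal P_j(V)$. By Proposition 3.1, the sets $\{x\mid x\prec y\}$ are open and the sets $\{y\mid x\prec y\}$ are convex. By (3), $x\prec x$ never holds.

Suppose that the conclusion is false. Then the sets $\{x\mid x\prec y\}$ cover $X$, so there are $y_1,\dots,y_n\in X$ such that each $x\in X$ satisfies $x\prec y_i$ for some $i$. For $t\in\Delta$, put
$$p(t):=\sum_{i=1}^n t_iy_i,\qquad d_i(t):=\operatorname{dist}\bigl(t,\ \{s\in\Delta\mid p(s)\not\prec y_i\}\bigr).$$
The set in braces is closed because $p$ is continuous, and it contains the $i$-th vertex of $\Delta$. Hence $d_i$ is continuous, and $d_i(t)>0$ exactly when $p(t)\prec y_i$. In particular $\sum_k d_k>0$ on $\Delta$. Theorem 4.1, applied to the map $(d_1,\dots,d_n)/\sum_k d_k$, gives $t\in\Delta$ with
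$$t_i=\frac{d_i(t)}{\sum_k d_k(t)}\qquad(i=1,\dots,n).$$
Thus $x:=p(t)$ is a convex combination of points $y_i$ with $x\prec y_i$. By convexity $x\prec x$, a contradiction. $\square$

The four inequalities correspond to two choices of $j$ and two choices of $V$.

**Theorem 4.3.** *Let $X$ be compact, let $C$ be closed, and let $F:X\times X\to2^Y\setminus\{\emptyset\}$. Fix one row of the table below. Suppose that all the maps $F(\cdot,y)$ and $F(x,\cdot)$ have the properties listed in that row, and that $(*)$ holds whenever $x=y$. Then there is $\bar x\in X$ such that $(*)$ holds for $x=\bar x$ and every $y\in X$.*

| | $F(\cdot,y)$ | $F(x,\cdot)$ | $(*)$ |
|---|---|---|---|
| (a) | $C$-lower continuous | type (5) properly quasi $C$-concave | $F(x,y)\subset -C$ |
| (b) | $C$-upper continuous | type (3) properly quasi $C$-concave | $F(x,y)\cap(-C)\ne\emptyset$ |
| (c) | $C$-lower continuous | type (5) naturally quasi $C$-concave | $F(x,y)\cap\operatorname{int}C=\emptyset$ |
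| (d) | $C$-upper continuous | type (3) naturally quasi $C$-concave | $F(x,y)\not\subset\operatorname{int}C$ |

*Proof.* For (a) and (b), take $V:=Y\setminus(-C)$. This set is open. Also $V+C\subset V$, because $v+c\in-C$ with $c\in C$ forces $v\in-C$.

For (c) and (d), take $V:=\operatorname{int}C$. This set is open and convex. Also $V+C\subset V$, because $V+C$ is an open subset of $C$.

With $j=5$ in (a), (c) and $j=3$ in (b), (d), condition $(*)$ reads $F(x,y)\notin\mathcal P_j(V)$. Now apply Theorem 4.2. $\square$

**Remark 4.4.** Rows (a)–(d) contain Theorems 4.3–4.6 of [11], in that order. (The quantifier "$y\in Y$" in the conclusions there is a misprint for "$y\in X$".) Those theorems assume in addition that $X$ lies in a Hausdorff space, that $C$ is proper with nonempty interior, and that the values of $F$ are, respectively,

- $(-C)$-bounded,
- $C$-proper and $C$-closed,
- $(-C)$-proper,
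- compact.

None of these assumptions was used above.

A simple example shows what scalarization loses. For $Y=\mathbb R$, $C=[0,\infty)$ and direction $k=1$, the functions used in [11] for rows (b) and (d) both send a set $A$ to $\inf A$. They cannot distinguish $[0,1]$, which satisfies $(*)$ in both rows, from $(0,1]$, which satisfies it in neither. The test $A\subset V$ does distinguish them.

**Remark 4.5.** For $Y=\mathbb R$, $C=[0,\infty)$ and $F=\{f\}$, each row of Theorem 4.3 is Fan's inequality as stated in the introduction. Given a continuous map $g:\Delta\to\Delta$, apply it to $f(x,y):=\langle g(x)-x,\,y-x\rangle$ and take $y=g(\bar x)$. This gives $g(\bar x)=\bar x$. So any proof of one of the four theorems also proves Brouwer's theorem, the one result quoted here.
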